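# How Much Data Compact Networks Need: Bandwidth and Memory Laws for the Maximal Random Hierarchy Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep networks are observed to learn the Random Hierarchy Model, a classification task with $L$ levels and $m$ synonyms per feature, from about $m^L$ examples, although far fewer examples determine the task. We prove that this cost is unavoidable for learners that retain little of each example, whatever their update rule and computing power. We treat the maximal model, in which all inputs are allowed, when the depth and the vocabulary size $v$ diverge with $\ln L\ll\ln v\ll L$. Sample sizes are given up to factors $m^{o(L)}$. For inputs of dimension $d$ and $0\le\beta<1$, a learner that reads $d^{\beta+o(1)}$ bits per example needs $m^{(1-\beta)L}$ examples, and this number suffices. Memory has instead a sharp threshold. If the memory times the number of passes, made in a fixed order, is at most $d^{1-\varepsilon}$, then $m^L$ examples are needed, whereas memory $d^{1+o(1)}$ allows learning from $d^{o(1)}$ examples. In particular, stochastic gradient descent needs $m^L$ examples on convolutional networks whose size, precision and number of epochs are $d^{o(1)}$. We obtain the same bound for one epoch on fully-connected networks whose width, depth and precision are $d^{o(1)}$.

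---

To learn compositional data, a network must discover which combinations of features have the same meaning. The Random Hierarchy Model (RHM) of Cagnetta, Petrini, Tomasini, Favero and Wyart [1] makes the cost of this discovery measurable. Its label is computed from $d=s^L$ symbols by $L$ layers of random rules, each of which merges groups of $m$ synonymous tuples. With $n_c$ classes, deep networks were found to learn from

$$P^*\simeq n_c\,m^L=n_c\,d^{\,\ln m/\ln s}$$

examples. This is also the sample size at which the correlation between one patch and the label emerges from the noise. Ren, Dandi, Krzakala and Lee [2] have since proved, under non-degeneracy conditions, that layerwise training succeeds with $m^{(1+o(1))L}$ examples.

Why so many examples should be *necessary* is less clear. The rules have a short description, so a number of examples polynomial in $L$ and in the vocabulary size is enough for an exhaustive search. Moreover, the correlation argument concerns a single statistic. A deep network evaluates nonlinear functions of the whole input, adapts them during training, and visits each example many times. On suitably designed networks, stochastic gradient descent (SGD) can even emulate any efficient learning algorithm [3].

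In this paper, we derive the scale $m^L$ from one property of the learner: its compactness. A convolutional network stores one set of filters per level, so for deep hierarchies its gradient is much shorter than its input. For the maximal RHM, in the limit specified in Sec. I, we prove that the best sample complexity achievable by reading $b$ bits per example is

$$P^*(b)=(d/b)^{\ln m/\ln s}\;m^{o(L)} .$$

If the learner must also fit everything it has learned into $b\le d^{1-\varepsilon}$ bits, the gain from $b$ disappears and the full $m^L$ is required (Sec. II). Both results follow from a structural property: independent hierarchies assign almost independent labels to the same input, up to an order close to $d$ (Sec. III).

### Relationship to other lower bounds

Hierarchical generative models were proposed as a setting for deep learning in [4, 5]. The lower bounds of [6, 7] concern the complexity of inferring the label when the rules are known. For learning the rules, the usual evidence of hardness comes from statistical queries or low-degree polynomials. These frameworks do not contain SGD with small batches [3, 8]. We know of no earlier lower bound of order $m^L$ that applies to this algorithm. Our restriction to the maximal model matters: when tuples are forbidden, correlations among the inputs can remove the exponential cost of depth [9].

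Bounded communication is an established route to unconditional lower bounds [10–13]. The closest work is that of Dagan and Shamir [12], who use weak higher-order correlations among hypotheses. Our bandwidth argument follows this line, and uses an inequality of Jayram [14] as in [11]. Memory lower bounds originate with Raz [15]. Our proof for fully-connected networks adapts the potential of Garg, Raz and Tal [16], which was extended to weak signals in [17, 18]. Bounds for a constant number of passes appear in [19].

The new ingredients here are two structural properties of the RHM, Propositions 5 and 7, and a martingale argument that gives the exact exponent for polynomially many passes. The growth of entropy in Proposition 5 is in the spirit of multi-source extractors [20]. Proposition 7 is a uniform form of approximate resilience [21].

## I. THE TASK AND THE LEARNERS

We consider the maximal RHM, where $n_c=v$ and $m=v^{s-1}$. A *rule* is a map $g:[v]^s\to[v]$ that takes each value exactly $m$ times. An *instance* consists of $L$ independent, uniformly random rules $g_1,\dots,g_L$. Given $x\in[v]^d$, we apply $g_1$ to consecutive $s$-tuples, then $g_2$ to the resulting string, and so on. The last symbol is the label $F(x)$.

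The learner receives $P$ independent examples $z_j=(x_j,F(x_j))$ with $x_j$ uniform. It knows the tree but not the rules.

Throughout, $s\ge2$ is fixed and

$$L\to\infty,\qquad \ln L=o(\ln v),\qquad \ln v=o(L). \tag{1}$$

An example is $v\approx 2^{\sqrt L}$. In this limit, polynomials in $v$ and $L$ are $d^{o(1)}$, and polynomials in $d$ are $m^{o(L)}$.

Accuracy is averaged over the instance, the training set, the learner's coins and a fresh input. A learner **fails** if its accuracy is at most $(1+o(1))/v$, where $1/v$ is that of a random guess. It **succeeds** if its accuracy tends to $1$. We never limit computing time, nor the scratch space used while one example is processed.

*a. Bandwidth.* The learner keeps a transcript, which includes its coin tosses. At each step it uses the transcript to choose an example, a length $k$, and a function with values in $\{0,1\}^k$. It then appends the value of the function on that example. The final classifier depends only on the transcript. The learner has **bandwidth** $b$ if it reads at most $b$ bits in total from each example.

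We also allow a noisy version. The chosen functions take values in a Euclidean space of any dimension, have norm at most $G$, and are observed with independent standard Gaussian noise. If each example is used at most $T$ times, we assign this learner the bandwidth $b=8TG^2$.

*b. Memory.* The learner makes $T$ passes over the examples, always in the same order. It has **memory** $W$ if its state between consecutive examples has $W$ bits. The update is an arbitrary function of the state, the example, the time and a random seed. The classifier depends only on the final state and the seed.

*c. Symmetry.* A relabeling $\pi\in S_v^d$ permutes the vocabulary separately at each input position. A learner is **symmetric** if, for all $\pi$, training on the examples $(\pi x_j,y_j)$ and composing the classifier with $\pi$ gives the same distribution of classifiers as training on $(x_j,y_j)$.

## II. SAMPLE COMPLEXITY OF COMPACT LEARNERS

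We can now make the problem precise.

> **Q:** *How many examples does the best learner need, given how much it can read and remember?*

All statements refer to the maximal RHM in the limit (1), with $0\le\beta<1$ and $0<\varepsilon<1$ fixed.

*a. Bandwidth trades against data.* The first result determines the whole trade-off.

**Theorem 1.**
1. *Every learner with bandwidth $b\le d^{\beta+o(1)}$ and $P\le m^{(1-\beta-\varepsilon)L}$ examples fails.*
2. *Some learner with bandwidth $d^{\beta+o(1)}$ succeeds with $m^{(1-\beta+o(1))L}$ examples.*

The learner in the second part starts by reading the label and one block of about $b$ adjacent symbols. Thus no function of the whole input, however nonlinear or adaptively chosen, improves on the exponent achieved by reading a block.

*b. Memory has a threshold.* That learner stores all the blocks it reads. If storage is limited too, the trade-off becomes a step.

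**Theorem 2.**
1. *Every learner with $T$ passes, memory $W$, $TW\le d^{1-\varepsilon}$ and $P\le m^{(1-\varepsilon)L}$ examples fails.*
2. *Some one-pass learner with memory $d^{o(1)}$ succeeds with $m^{(1+o(1))L}$ examples.*
3. *Some one-pass learner with memory $d^{1+o(1)}$ succeeds with $d^{o(1)}$ examples.*

The exponent of $m^L$ therefore stays unchanged until the memory is comparable to the size of one input. Some bound on $T$ is needed, since unlimited passes allow one to test all instances in turn. The second part is the counting method of [1], whose analysis is close to [2].

*c. Symmetric learners remain limited above the threshold.* A fully-connected network has more parameters than its input has symbols. However, it does not know that different positions share a vocabulary.

**Theorem 3.** *Every symmetric one-pass learner with memory $W\le d^{1+\beta+o(1)}$ and $P\le m^{(1-\beta-\varepsilon)L}$ examples fails.*

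*d. Consequences for neural networks.*

**Corollary 4.** *With $P\le m^{(1-\varepsilon)L}$ examples, gradient-based training fails in each of the following settings, for any loss and any learning-rate schedule.*

1. *The network has $d^{o(1)}$ parameters, per-example gradients have $d^{o(1)}$ bits per coordinate, and there are $d^{o(1)}$ epochs. The data-independent initialization, the optimizer, the batch size and the shuffling are arbitrary.*
2. *The network has any size. Per-example gradients are clipped and perturbed by Gaussian noise. The number of epochs, and the ratio of the clipping norm to the noise per coordinate, are $d^{o(1)}$.*
3. *The network is fully-connected, with one-hot inputs and i.i.d. initial weights in each layer. Its width and depth are $d^{o(1)}$. It is trained by one epoch of SGD, with stored values rounded coordinatewise to $d^{o(1)}$ bits.*

*Proof.* In the first two settings the bandwidth is $d^{o(1)}$. In the third, the weights and the accumulated gradient take $d^{1+o(1)}$ bits. Relabeling the inputs only permutes the first-layer weights, so the learner is symmetric. Apply Theorems 1 and 3 with $\beta=0$. ∎

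The networks of [1] have width $O(v^s)$. In the limit (1), the convolutional ones have the size required in the first setting, and the fully-connected ones have the size required in the third.

## III. INDEPENDENCE OF HIERARCHIES GOVERNS SAMPLE COMPLEXITY

A short message about an example is useful only if it says something about the labels that many candidate instances would assign to it. We show that these labels are too close to independent for this to happen.

### A. Many hierarchies read the same input

Draw $N=m^{3L}$ independent instances and feed all of them the same uniform block of $s^\ell$ symbols. For $I\subseteq[N]$, let $q_{\ell,I}$ be the joint density of the level-$\ell$ symbols computed by the instances in $I$. Densities and norms always refer to the uniform measure.

Let $\psi_{\ell,I}$ be obtained from $q_{\ell,I}$ by subtracting the mean in each coordinate in turn, and put $w_\ell(I)=\|\psi_{\ell,I}\|^2$, with $w_\ell(\emptyset)=1$. The decomposition $q_{\ell,I}=\sum_{J\subseteq I}\psi_{\ell,J}$ is orthogonal, so

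$$c_\ell(I):=\|q_{\ell,I}\|^2=\sum_{J\subseteq I}w_\ell(J).$$

**Proposition 5.** *There is an event $\mathcal G$ of probability at least $1-2L/N$ on which the following holds. For every fixed $\beta<1$ and every $2\le t\le d^{\beta+o(1)}$,*

$$w_L(I)\le\omega_t^{|I|}\quad\text{for all }|I|\le t,\qquad\text{where}\quad m^{-L}\le\omega_t\le m^{-(1-\beta-o(1))L}.$$

*Proof.* Write $\Pi_g$ for the operator that averages a function on $[v]^s$ over each group of synonyms of $g$. It sends the density of a tuple to the density of its image.

The $s$ children of a node read independent blocks. Hence the tuples seen by the instances in $I$ have joint density $q_{\ell,I}^{\otimes s}$. Centering this density in each instance gives a function $\Psi$ with

$$\|\Psi\|^2=\Sigma_\ell(I):=\sum_{J_1\cup\dots\cup J_s=I}\ \prod_{a=1}^s w_\ell(J_a)\ \le\ c_\ell(I)^s .$$

Centering commutes with $\Pi_g$. Thus $\psi_{\ell+1,I}$ is obtained from $\Psi$ by applying, in each coordinate $i\in I$, the operator of the next rule of instance $i$. These rules are independent of each other and of $\Psi$. Applying Lemma 8(b) of Appendix A to one coordinate at a time gives

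$$\mathbb E\big[w_{\ell+1}(I)^p\mid\text{lower rules}\big]\le\big[(Cp/m)^{|I|}\,\Sigma_\ell(I)\big]^p .$$

Set $p=2\ln N$ and $D=eCp$. By (1), $D=v^{o(1)}$. By Markov's inequality, the bound

$$w_{\ell+1}(I)\le (D/m)^{|I|}\,\Sigma_\ell(I) \tag{2}$$

fails with probability at most $e^{-p|I|}$. The sum of these probabilities over all levels and nonempty $I$ is $L[(1+e^{-p})^N-1]\le2L/N$. Let $\mathcal G$ be the event that (2) always holds.

Say that a level has *type* $(t,K)$ if $c_\ell(I)\le K^{|I|}$ for all $|I|\le t$. Level $0$ has type $(1,2)$. We use (2) in three ways.

*Growth.* Suppose that level $\ell$ has type $(t,K)$ with $K\le v$, and let $n=|I|\le st$. The quantity $v^{-n}c_\ell(I)$ is a collision probability, so it can only increase when $I$ is replaced by a subset. Therefore

$$c_\ell(I)\le v^n(K/v)^{\min(n,t)} .$$

Since $s\min(n,t)\ge n$, we get $\Sigma_\ell(I)\le(mK)^n$ and $w_{\ell+1}(I)\le(DK)^n$. Summing over subsets shows that the next level has type $(st,2DK)$.

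*Reset.* Suppose that level $\ell$ has type $(t,K)$, with $K,D\le v^{1/3}$. For $|I|\le t$,

$$w_{\ell+1}(I)\le(DK^s/m)^{|I|}\le1 .$$

In particular, the next level has type $(t,2)$.

*Decay.* Suppose that $w_\ell(I)\le\omega^{|I|}$ for all $|I|\le t$, with $\omega\le1$. Then $\Sigma_\ell(I)\le[(1+\omega)^s-1]^{|I|}\le(2^s\omega)^{|I|}$. The same bound thus holds at the next level, with $\omega$ multiplied by $2^sD/m$.

Let $r$ be the largest integer with $2(2D)^r\le v^{1/3}$, so that $r\to\infty$. Put $j=\lceil\log_s t\rceil$. Perform $j$ growth steps, with a reset after every $r$ of them and after the last one. At that point $w_\ell(I)\le1$ for $|I|\le t$. Using decay at all remaining levels proves the claim with

$$\omega_t=(2^sD/m)^{L-j-\lceil j/r\rceil}.\qquad∎$$

### B. From independence to a weak signal

Let $\mathbb E_0$ and $\Pr_0$ refer to the *null model*, in which labels are uniform and independent of the inputs. Relative to it, an example of instance $i$ has density $1+f_i$, where

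$$f_i(x,y)=v\,\mathbf 1\{F_i(x)=y\}-1 .$$

Call a vector $a\in\mathbb R^N$ *spread* if $\sum_i|a_i|\le1$ and $\sum_ia_i^2\le m^{-L}$. The following consequence of Proposition 5 is proved in Appendix B.

**Proposition 6.** *On $\mathcal G$, for every even $t$ as in Proposition 5 and every spread $a$,*

$$\Big(\mathbb E_0\Big|\sum_i a_if_i\Big|^t\Big)^{1/t}\le\eta_t:=6v\sqrt{t\,\omega_t}.$$

A message of $b$ bits typically selects an event of probability about $2^{-b}$. It is therefore controlled by the moment of order $t\approx b$, and $\eta_t^{-2}$ examples are needed (Appendix C). A memory of $W$ bits instead selects an event for the whole sequence of examples. The accumulated signal is a martingale whose size is set by the *second* moment, and high moments only serve to exclude large jumps. This gives the scale $\eta_2^{-2}\approx m^L$ (Appendix D).

In both cases we bound the total variation distance $\Delta_i$ between the laws of the learner's output under instance $i$ and under the null model. Under the null model, the classifier is independent of the instance and has accuracy exactly $1/v$. Each of the $N$ instances is distributed as the RHM. Hence a learner fails as soon as

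$$\frac1N\sum_i\Delta_i=o(1/v)\quad\text{uniformly on }\mathcal G. \tag{3}$$

### C. The task is close to one without correlations

Theorem 3 needs a property of a single instance. Say that a function of $x$ has *order at least $k$* if it is orthogonal to every function of fewer than $k$ input symbols.

**Proposition 7.** *Fix $0<\beta<1$ and $\varepsilon>0$. With probability $1-o(1/v)$, the function $f(x,y)=v\mathbf 1\{F(x)=y\}-1$ can be written as $R+B$, where each $R(\cdot,y)$ has order at least $d^\beta$ and*

$$\|B\|_\infty\le m^{-(1-\beta-\varepsilon)L/2}.$$

All correlations of order below $d^\beta$ can thus be removed at once by a uniformly small perturbation. Appendix E proves this and deduces Theorem 3.

## IV. CONCLUSION

For the maximal RHM in the limit (1), the exponent observed in [1] cannot be improved by any learner with small bandwidth, or with memory times number of passes at most $d^{1-\varepsilon}$. A better optimizer therefore cannot remove the exponential cost of depth for compact networks trained for few epochs. A learner that can store a few whole examples, and has unlimited computing time, avoids this cost entirely.

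The results are asymptotic. They do not resolve the prefactor $n_c$, nor cover experiments at small $d$, where networks are much larger than their inputs. The matching learners use counting and exhaustive search rather than SGD. We also leave open the case of fixed $v$, the extension of Theorem 3 to several passes, and the sharpness of that theorem for $\beta>0$.

## Appendix A: Action of One Random Rule

**Lemma 8.** *Let $\psi$ be a mean-zero function on $[v]^s$ with values in a Euclidean space, and let $g$ be a random rule. There are absolute constants $C\ge1$ and $c>0$ such that:*

*(a) $\mathbb E\|\Pi_g\psi\|^2=\frac{v-1}{vm-1}\|\psi\|^2\le\|\psi\|^2/m$.*

*(b) $(\mathbb E\|\Pi_g\psi\|^{2p})^{1/p}\le(Cp/m)\|\psi\|^2$ for all $p\ge1$.*

*(c) If $\psi$ is scalar and depends only on the first symbol, then $\|\Pi_g\psi\|^2\ge\|\psi\|^2/(144m)$ with probability at least $1-2e^{-cv}$.*

An estimate similar to (c) appears in [2].

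*Proof.* By linearity for (a) and Minkowski's inequality for (b), we may take $\psi$ scalar with $\|\psi\|=1$. Part (a) is the variance of the mean of $m$ draws without replacement from $vm$ values.

Put $a_\mu=\psi(\mu)/\sqrt{vm}$ and $S_y=\sum_{g(\mu)=y}a_\mu$. Then $\sum_\mu a_\mu^2=1$ and $m\|\Pi_g\psi\|^2=|S|_2^2$, where $|\cdot|_1$ and $|\cdot|_2$ denote the ordinary vector norms.

Following Maurey [22], reveal the values $g(\mu)$ one at a time, in order of decreasing $|a_\mu|$. Two conditional laws that differ only in the current value $g(\mu)$ can be coupled by exchanging the values at $\mu$ and at a later tuple. This changes $S$ by at most $4|a_\mu|$ in either norm. By Azuma's inequality, each of $|S|_1$ and $|S|_2$ deviates from its mean by more than $u$ with probability at most $2e^{-u^2/32}$. Since $\mathbb E|S|_2\le1$, part (b) follows.

In case (c), $a_\mu^2\le1/m\le1/v$. Part (a) gives $\mathbb ES_y^2\ge1/(2v)$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement [23]. Hence $\mathbb ES_y^4\le 1/(vm)+3/v^2\le4/v^2$, and Hölder's inequality gives

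$$\mathbb E|S_y|\ge(\mathbb ES_y^2)^{3/2}(\mathbb ES_y^4)^{-1/2}\ge\frac1{6\sqrt v}.$$

Thus $|S|_1\ge\sqrt v/12$ with probability at least $1-2e^{-cv}$. This implies $|S|_2\ge1/12$. ∎

## Appendix B: Moments of the Signal

We prove Proposition 6. Fix $y$ and put $\bar\omega=\sqrt{v\omega_t}\le1$. For $|J|\le t$, Proposition 5 and the Cauchy–Schwarz inequality give

$$\Big|\mathbb E_x\prod_{i\in J}f_i\Big|=\big|\langle\psi_{L,J},(v\mathbf 1_y-1)^{\otimes J}\rangle\big|\le\bar\omega^{|J|}.$$

Since $f_i$ takes only the values $v-1$ and $-1$, we have $f_i^n=\alpha_n+\alpha_n'f_i$, with $\alpha_1=0$, $\alpha_1'=1$, and $0\le\alpha_n,\alpha_n'\le v^{n-1}$ for $n\ge2$. Consider a monomial of total degree $t$ in the $f_i$. Its expectation is therefore bounded in absolute value by a product with a factor $\bar\omega$ for each exponent equal to $1$, and a factor $v^n$ for each exponent $n\ge2$.

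Sum over the monomials with a generating function, and use $e^u-u\le e^{u^2}$. For every $\zeta>0$,

$$\mathbb E_x\Big(\sum_ia_if_i\Big)^t\le\frac{t!}{\zeta^t}\prod_i\Big(\bar\omega|a_i|\zeta+e^{v|a_i|\zeta}-v|a_i|\zeta\Big)\le\frac{t^t}{\zeta^t}\,e^{\bar\omega|a|_1\zeta+v^2|a|_2^2\zeta^2}.$$

Let $\Xi=\bar\omega|a|_1+v\sqrt t\,|a|_2$ and choose $\zeta=t/\Xi$. The exponent is at most $t$, so the moment is at most $(e\Xi)^t$. For spread $a$, the bound $\omega_t\ge m^{-L}$ gives $e\Xi\le\eta_t$. Averaging over $y$ completes the proof. ∎

## Appendix C: Lower Bound for Limited Bandwidth

We prove Theorem 1(1). The likelihood of a transcript $\tau$ is a product with one factor per example. Under the null model, the examples therefore remain independent given $\tau$. Let $\rho_j$ be the conditional density of $z_j$ given $\tau$.

### 1. Concentration of the posterior

We first show that

$$\mathbb E_0\,\rho_j(z_j)\le2^b. \tag{4}$$

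For bit strings, fix the coins and the other examples. The transcript divides the values of $z_j$ into at most $2^b$ cells, and $\rho_j$ is the normalized indicator of the cell containing $z_j$. The expectation is the number of cells.

For noisy messages, again fix the coins and the other examples, and put $V=TG^2$. Take as reference the law of $\tau$ in which every message from example $j$ is pure noise. The likelihood of $z_j=z$ is $K_z=e^{X_z-V_z/2}$. Here $X_z$ is the sum of the inner products between the messages and the chosen functions at $z$, and $0\le V_z\le V$.

Write $\bar X=\mathbb E_zX_z$. Jensen's inequality gives $\mathbb E_zK_z\ge e^{\bar X-V/2}$, so

$$\mathbb E_0\,\rho_j(z_j)=\mathbb E_{\rm ref}\frac{\mathbb E_zK_z^2}{\mathbb E_zK_z}\le\mathbb E_z\mathbb E_{\rm ref}\,e^{2X_z-\bar X+V/2}\le e^{5V}\le2^b .$$

We used that $2X_z-\bar X$ has centered, conditionally Gaussian increments of total variance at most $9V$.

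### 2. One example

Let $t$ be the smallest even integer with $t\ge b+\log_2N$, so that $t\le d^{\beta+o(1)}$. Put $\delta_{ij}=\langle\rho_j,f_i\rangle$. Split $\rho_j=\rho'+\rho''$, where $\rho'=\rho_j\mathbf 1\{\rho_j\le2^t\}$.

We have $\|\rho'\|_{t/(t-1)}\le2$. If $\frac1N\sum_i\phi_i^2\le1$, then $(\phi_i/N)_i$ is spread. Duality, Hölder's inequality and Proposition 6 thus give

$$\frac1N\sum_i\langle\rho',f_i\rangle^2\le4\eta_t^2 .$$

The mass of $\rho''$ is at most $1$. By (4), its expectation is $\Pr_0\{\rho_j(z_j)>2^t\}\le1/N$. Since $|f_i|\le v$,

$$\frac1N\sum_i\mathbb E_0\,\delta_{ij}^2\le8\eta_t^2+\frac{2v^2}N\le10\eta_t^2. \tag{5}$$

### 3. All examples

This step is Jayram's argument [14]. Fix $i$. Suppose that the examples in a set $A$ come from instance $i$, and the others from the null model. The transcript then has density $\varphi_A^2=\prod_{j\in A}(1+\delta_{ij})$ relative to its null law.

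The functions $\varphi_A\geq 0$ are unit vectors in $L^2$ of that law. For disjoint $A$ and $A'$, we have $\langle\varphi_A,\varphi_{A'}\rangle=\langle\varphi_{A\cup A'},1\rangle$, hence

$$\|\varphi_{A\cup A'}-1\|=\|\varphi_A-\varphi_{A'}\| .$$

For $n$ disjoint sets,

$$\sum_{k<k'}\|\varphi_{A_k}-\varphi_{A_{k'}}\|^2\le n\sum_k\|\varphi_{A_k}-1\|^2 .$$

A random perfect matching contains each pair with probability $1/(n-1)$. The sets can thus be merged in pairs while increasing $\sum_k\|\varphi_{A_k}-1\|^2$ by a factor of at most $n/(n-1)$.

Add unused examples to reach a power of two, start from singletons, and merge repeatedly. Since $\prod_{k\ge1}(1-2^{-k})^{-1}<4$,

$$\Delta_i^2\le\|\varphi_{[P]}-1\|^2\le4\sum_j\|\varphi_{\{j\}}-1\|^2\le4\sum_j\mathbb E_0\,\delta_{ij}^2 .$$

By (5), the average of $\Delta_i^2$ is at most $40P\eta_t^2\le m^{-(\varepsilon-o(1))L}$. This proves (3). ∎

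## Appendix D: Lower Bound for Limited Memory

We prove Theorem 2(1). Fix the seed and work on $\mathcal G$. Put $\kappa=v^{-2}$, and let $t$ be the smallest even integer above $d^{1-\varepsilon/2}$.

### 1. Running the passes side by side

Let $\gamma=(\gamma_1,\dots,\gamma_T)$ be a guess for the final states of the passes. Run all passes simultaneously, the first from the initial state and pass $k+1$ from $\gamma_k$. Let $\sigma_j^\gamma$ be the list of their states after example $j$. It is a function of $\sigma_{j-1}^\gamma$ and $z_j$.

The true list of final states, $\Gamma$, is the unique guess with $\sigma_P^\gamma=\gamma$. The event $\{\Gamma=\gamma,\ \sigma_j^\gamma=\sigma\}$ is the intersection of $\{\sigma_j^\gamma=\sigma\}$ with an event that involves only later examples. For every function $X$ of $z_1,\dots,z_j$, it follows that

$$\mathbb E_0[X\mid\Gamma=\gamma,\ \sigma_j^\gamma=\sigma]=\mathbb E_0[X\mid\sigma_j^\gamma=\sigma]. \tag{6}$$

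For each $\gamma$ and each instance $i$, define a truncated likelihood ratio by $\Lambda_0=1$ and

$$U_j=\mathbb E_0\big[\Lambda_{j-1}(1+f_i(z_j))\mid\sigma_j^\gamma\big],\qquad\Lambda_j=\min(U_j,1+2\kappa).$$

Then $0\le U_j\le2v$. By induction, $\Lambda_j$ is at most the true likelihood ratio of $\sigma_j^\gamma$. Define also

$$M_j=\sum_{k\le j}\Lambda_{k-1}f_i(z_k),\qquad C_j=\sum_{k\le j}(U_k-\Lambda_k)\ge0 .$$

The example $z_j$ is independent of the earlier ones. Conditioning first on $(\sigma_{j-1}^\gamma,z_j)$ therefore gives, by induction,

$$\Lambda_j=1+\mathbb E_0[M_j-C_j\mid\sigma_j^\gamma],\qquad U_j\le1+\mathbb E_0[M_j\mid\sigma_j^\gamma]. \tag{7}$$

### 2. The accumulated signal is small

Fix $\gamma$ and a set $S$ of at least $m^L$ instances. Let $M_j^S$ be the average of $M_j$ over $i\in S$. Under the null model this is a martingale. Each increment has the form $X=2\sum_ia_if_i(z_k)$, with $a$ spread and determined by the past.

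Put $\lambda=t/\kappa=m^{o(L)}$. Since $\eta_t=m^{-\Omega(L)}$, Proposition 6 gives, conditionally on the past,

$$\mathbb E_0X^2\le4\eta_2^2,\qquad\Pr\nolimits_0\{|X|>1/\lambda\}\le(2\lambda\eta_t)^t\le e^{-t}.$$

Let $X'=X\mathbf 1\{|X|\le1/\lambda\}$. As $X$ is centered, $|\mathbb E_0X'|\le\lambda\mathbb E_0X^2$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain

$$\mathbb E_0\,e^{\pm\lambda X'}\le1+2\lambda^2\,\mathbb E_0X^2. \tag{8}$$

By assumption $P\lambda^2\eta_2^2=o(1)$. Multiplying (8) over the steps and applying Markov's inequality yields

$$\Pr\nolimits_0\{|M_j^S|>\kappa\}\le(P+4)e^{-t}.$$

For each triple $(\gamma,j,\sigma)$, let $S(\gamma,j,\sigma)$ consist of $m^L$ instances with the largest values of $U_j$ at the state $\sigma$. Let $\mathcal B$ be the event that $|M_j^S|>\kappa$ for one of these triples and its set, or for some $\gamma$ with $j=P$ and $S=[N]$. Since $TW+\ln P=o(t)$,

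$$\Pr\nolimits_0(\mathcal B)\le2P\,4^{TW}(P+4)e^{-t}\le e^{-t/2}.$$

### 3. Truncation removes little mass

Now evaluate all quantities at $\gamma=\Gamma$. We always have $|M_j|\le2vP$. By (6) and (7), the average of $U_j$ over $S(\Gamma,j,\sigma_j^\Gamma)$ is at most

$$1+\kappa+2vP\,\Pr\nolimits_0(\mathcal B\mid\Gamma,\sigma_j^\Gamma).$$

This is at most $1+2\kappa$, except with probability $2vPe^{-t/2}/\kappa$. When it is, at most $m^L$ instances are truncated at step $j$. Consequently,

$$\frac1N\sum_i\mathbb E_0C_P\le2vP\Big(\frac{m^L}N+\frac{2vPe^{-t/2}}\kappa\Big)\le\kappa .$$

The choice $S=[N]$ gives $\frac1N\sum_i\mathbb E_0M_P\ge-\kappa-2vPe^{-t/2}\ge-2\kappa$. Hence (7) implies

$$\frac1N\sum_i\mathbb E_0\Lambda_P\ge1-3\kappa .$$

Let $R_i$ be the true likelihood ratio of $\Gamma$. Then $\min(1,R_i)\ge\Lambda_P-2\kappa$. The classifier is a function of $\Gamma$, so $\Delta_i\le1-\mathbb E_0\min(1,R_i)$. The average of $\Delta_i$ is thus at most $5\kappa$, which proves (3). ∎

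## Appendix E: Lower Bound for Symmetric Learners

### 1. Proof of Proposition 7

Fix an integer $h\ge7$, put $n=s^h$, and divide the levels into slabs of $h$ levels. Let $e_\nu$ be the one-hot vector of the symbol $\nu$, and let $\mathbf u$ be the uniform probability vector.

A slab defines a multilinear map $\Phi:(\mathbb R^v)^n\to\mathbb R^v$ that sends one-hot inputs to the one-hot output. It satisfies $\Phi(\mathbf u,\dots,\mathbf u)=\mathbf u$ and $|\Phi(\xi)|_1\le\prod_a|\xi_a|_1$. For nonempty $A\subseteq[n]$, let $\Phi_A$ be $\Phi$ with $\mathbf u$ inserted outside $A$.

Call a node of the slab *active* if its subtree meets $A$. Let $\partial A$ be the number of inactive children of active nodes. We claim that, with probability $1-o(1/v)$, all slabs, all $A$ and all zero-sum vectors $\xi_a$ satisfy

$$|\Phi_A(\xi)|_1\le v^{1-\partial A/2}\prod_{a\in A}|\xi_a|_1. \tag{9}$$

Since $\xi_a=\sum_\nu\xi_a(\nu)(e_\nu-\mathbf u)$, it suffices to bound the left-hand side by $v^{1-\partial A/2}$ when each $\xi_a$ has the form $e_\nu-\mathbf u$. There are at most $(v+1)^n$ such choices of $A$ and $\xi$.

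For each choice, propagate signed densities $\psi$ upward. An active leaf has $\|\psi\|^2\le v$. At a node with $k\ge1$ active children, $\psi$ is the image under $\Pi_g$ of a mean-zero product that is independent of $g$. Take $p$ and $D$ as in Proposition 5. Except with probability $e^{-p}=m^{-6L}$, Lemma 8(b) gives

$$\frac{\|\psi\|^2}v\le D\,v^{k-s}\prod_{a\text{ active}}\frac{\|\psi_a\|^2}v .$$

Take a union bound over nodes, choices and slabs. At the root of the slab, $\|\psi\|^2\le D^nv^{1-\partial A}\le v^{2-\partial A}$. Since $|\Phi_A(\xi)|_1\le\|\psi\|$, this proves (9).

We need two cases of (9).

- If $|A|=1$, then $\partial A=(s-1)h$, and the prefactor is $vm^{-h/2}$.
- If $|A|\le s^{h-6}$, the prefactor is at most $v^{-2}$. To see this, descend from the root, always to an active child whose subtree contains the fewest elements of $A$. This number is divided by at least $s$ whenever all children are active, which can happen at most $h-6$ times. Thus $\partial A\ge6$.

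Say that a symbol $Z$ has a $(k,\delta)$-*splitting* if $e_Z-\mathbf u=R+B$, where $R$ and $B$ are zero-sum vector functions of the inputs below $Z$, $R$ has order at least $k$, and $|B|_1\le\delta$ everywhere. For $\delta\le1$ this implies $|R|_1\le3$. Input symbols have a $(1,0)$-splitting.

If the inputs of a slab have $(k,\delta)$-splittings, its output satisfies

$$e_Z-\mathbf u=\sum_{A\ne\emptyset}\Phi_A\big((R_a+B_a)_{a\in A}\big).$$

Expand this into at most $3^n$ terms, all of which are zero-sum. A term with $j$ factors $R$ has order at least $jk$, because these factors involve disjoint blocks. We group the terms in one of two ways.

*Growth.* Suppose $\delta\le1/v$. Put into the new $B$ the terms with $|A|\le s^{h-6}$ and those with at least two factors $B$. Their total norm is at most $9^nv^{-2}\le1/v$. Every other term has at least $s^{h-6}$ factors $R$. This gives an $(s^{h-6}k,1/v)$-splitting.

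*Decay.* Put into the new $B$ only the terms with no factor $R$. Then $k$ is unchanged, and $\delta$ is replaced by $nvm^{-h/2}\delta+2^n\delta^2$. Starting from $\delta=1/v$, each such step gains at least a factor $v^{-1/2}$. After at most $sh$ steps, $\delta\le m^{-h/2}$. From then on, each step multiplies $\delta$ by at most $v^2m^{-h/2}\le m^{-(h-4)/2}$.

Take $h$ large in terms of $\beta$ and $\varepsilon$. Use growth in the first $\lceil\beta L/(h-6)\rceil$ slabs and decay in the rest. In a last incomplete slab, the decay grouping multiplies $\delta$ by at most $2^n$. The label then has a splitting with

$$k\ge d^\beta,\qquad\delta\le m^{-(1-\beta-O(1/h)-o(1))L/2}.$$

Since $f(x,y)=v(e_{F(x)}-\mathbf u)_y$, the proposition follows. ∎

### 2. Signal under a random relabeling

For Theorem 3 we may assume $\beta+\varepsilon<1$, by decreasing $\varepsilon$. Set

$$\alpha=\varepsilon/5,\qquad\Theta=\exp(d^{\beta+3\alpha}),\qquad q=d^{1-2\alpha}.$$

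Fix an instance satisfying Proposition 7 for both orders $d^{\beta+4\alpha}$ and $d^{1-\alpha}$, with slack $\alpha/2$. Let $\pi$ be a uniform relabeling, and put $f_\pi(x,y)=f(\pi x,y)$. For $0\le\phi\le\Theta^3$ with $\mathbb E_\pi\phi\le1$, define

$$X_\phi=\mathbb E_\pi[\phi(\pi)f_\pi].$$

This variable is centered under the null model and lies in $[-1,v]$.

For $A\subseteq[d]$, consider the functions of $x_A$ that are centered in each coordinate of $A$. These spaces are pairwise inequivalent, absolutely irreducible representations of $S_v^d$, of dimensions $(v-1)^{|A|}$. Schur orthogonality gives

$$\mathbb E_\pi\langle\chi,R\circ\pi\rangle^2=\sum_A\frac{\|\chi_A\|^2\|R_A\|^2}{(v-1)^{|A|}},$$

where subscripts denote projections on these spaces. Suppose that $R$ has order at least $k$ and $|R|\le2v$. The Cauchy–Schwarz inequality and $\mathbb E_\pi\phi^2\le\Theta^3$ then yield

$$\big\|\mathbb E_\pi[\phi(\pi)\,R\circ\pi]\big\|^2\le4v^2\,\Theta^3(v-1)^{-k}.$$

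The part $B$ contributes at most $\|B\|_\infty$ to $|X_\phi|$. The first decomposition bounds the variance, and the second, with Chebyshev's inequality, bounds the tail:

$$\mathbb E_0X_\phi^2\le3m^{-(1-\beta-9\alpha/2)L},\qquad\Pr\nolimits_0\{|X_\phi|>1/q\}\le e^{-d^{1-\alpha}}. \tag{10}$$

Truncating at $1/q$ as in (8), we conclude that

$$\mathbb E_0(1+X_\phi)^q\le1+2q^2\,\mathbb E_0X_\phi^2+(1+v)^qe^{-d^{1-\alpha}}\le1+1/P. \tag{11}$$

### 3. Proof of Theorem 3

A symmetric learner has the same accuracy on $F$ as on $F\circ\pi$. We bound the average of the latter over $\pi$, for each fixed seed. Let $\sigma_j$ be the state after $j$ examples. Set $\Lambda_0=1$ and

$$U_j(\pi)=\mathbb E_0\big[\Lambda_{j-1}(\pi)(1+f_\pi(z_j))\mid\sigma_j\big],\qquad\Lambda_j=\min(U_j,\Theta).$$

As before, $\Lambda_j$ is at most the true likelihood ratio.

Fix a set $S$ of relabelings with $\Pr(S)\ge\Theta^{-2}$, and let $Y_j=1+\mathbb E_\pi[\Lambda_j\mid S]$. Then

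$$Y_j\le\mathbb E_0\big[Y_{j-1}(1+X_\phi(z_j))\mid\sigma_j\big],\qquad\phi=\frac{\Lambda_{j-1}\mathbf 1_S}{\Pr(S)\,Y_{j-1}} .$$

This $\phi$ satisfies the assumptions of (11). Since $Y_0=2$, Jensen's inequality gives $\mathbb E_0Y_j^q\le e\,2^q$.

Call a state at time $j$ *informed* if the set $\{\pi:U_j(\pi)>\Theta\}$ has probability at least $\Theta^{-2}$ in that state. Taking this set as $S$ shows that the state has null probability at most $e(2/\Theta)^q$. Since $q\ln\Theta=d^{1+\beta+\alpha}\gg W$, all informed states at time $j$ together have null probability at most $\Theta^{-2}$.

We have $U_j\le v\Theta$ and $\mathbb E_0U_j=\mathbb E_0\Lambda_{j-1}$. Each step therefore decreases $\mathbb E_\pi\mathbb E_0\Lambda_j$ by at most $2v/\Theta$. The true joint law of $(\pi,\sigma_P)$ is thus the sum of the measure with density $\Lambda_P$ and a remainder of mass at most $2vP/\Theta=o(1/v)$.

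A classifier $\hat F$ has accuracy $[1+\mathbb E_xf_\pi(x,\hat F(x))]/v$ on $F\circ\pi$. For each final state, take $\phi=\Lambda_P/(1+\mathbb E_\pi\Lambda_P)$. By (10),

$$|\mathbb E_xX_\phi(x,\hat F(x))|\le(v\,\mathbb E_0X_\phi^2)^{1/2}=o(1).$$

Since $\mathbb E_0\mathbb E_\pi\Lambda_P\le1$, the total accuracy is at most $(1+o(1))/v$. ∎

## Appendix F: Learners That Match the Bounds

Let $\chi_{\ell,\nu}$ be the density of the label, minus $1$, given that the first level-$\ell$ symbol is $\nu$. It is obtained from $v\mathbf 1_\nu-1$ by applying $\Pi_{g_{\ell+1}},\dots,\Pi_{g_L}$, each time to a function of the first symbol of the tuple.

Put $r_\ell=m^{-(L-\ell)/2}$ and $Q=v^212^L=m^{o(L)}$. By Lemma 8(a), Markov's inequality, Lemma 8(c) and a union bound, with probability $1-o(1)$,

$$\|\chi_{\ell,\nu}\|\le Qr_\ell,\qquad\|\chi_{\ell,\nu}-\chi_{\ell,\nu'}\|\ge r_\ell/Q \tag{12}$$

for all $\ell$ and all $\nu\ne\nu'$. Set $h=\lfloor\beta L\rfloor$, $\delta=1/(20Q^2v^sd)$ and $\alpha=\delta/(24Q^3)$. Each stage below uses fresh examples.

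### 1. The first $h$ levels

Skip this stage if $h=0$. Otherwise, read the label and the first $s^h$ input symbols, which takes $d^{\beta+o(1)}$ bits. Let $Z$ be the true symbol above this block.

Each of the at most $v^{hv^s}$ stacks of $h$ rules computes a uniformly distributed symbol $Z'$ from the block. The density of the label given $Z'$, minus $1$, is $\chi'=\mathbb E[\chi_{h,Z}\mid Z']$. By Hoeffding's inequality and a union bound, all these densities can be estimated within $\alpha r_h$, with probability $1-o(1)$, from

$$\mathrm{poly}(v,L)/(\alpha r_h)^2=m^{(1-\beta+o(1))L}$$

examples. Choose the stack with the largest estimate of $\mathbb E\|\chi'\|^2$. Each estimate has error at most $3\alpha Qr_h^2$, and the true stack is a candidate. Hence

$$\mathbb E\|\chi_{h,Z}-\chi'\|^2=\mathbb E\|\chi_{h,Z}\|^2-\mathbb E\|\chi'\|^2\le6\alpha Qr_h^2 .$$

Map each value of $Z'$ to the symbol $\nu$ whose $\chi_{h,\nu}$ is nearest to $\chi'$. By (12), this recovers $Z$ except with probability $24\alpha Q^3=\delta$. Since $Z$ is uniform and $\delta<1/v$, the map is a bijection. Thus $Z'$ equals $Z$, up to a fixed renaming, with error probability at most $\delta$.

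### 2. The remaining levels

Suppose that the rules at levels $h+1,\dots,\ell$ have been recovered exactly, up to renaming. Read the label and the first computed tuple $\mu$ of level-$\ell$ symbols. This tuple is uniform, and it is wrong with probability at most $d\delta$.

Conditionally on any value of $\mu$, the error probability is therefore at most $v^sd\delta$. By (12), the centered conditional density of the label lies within $r_{\ell+1}/(10Q)$ of $\chi_{\ell+1,g_{\ell+1}(\mu)}$. Estimate it to the same precision by counting.

The estimates of synonyms are then at distance at most $0.4\,r_{\ell+1}/Q$. Those of other pairs are at distance at least $0.6\,r_{\ell+1}/Q$. Thresholding recovers $g_{\ell+1}$ up to renaming. At the top level, the densities also identify the labels.

Since $r_\ell\ge r_h$, all stages succeed with probability $1-o(1)$ using $m^{(1-\beta+o(1))L}$ examples in total. The final error is at most $d\delta=o(1)$. This proves Theorem 1(2). For $\beta=0$, only the rules and $v^{s+1}$ counters are stored, which proves Theorem 2(2).

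### 3. Storing whole examples

Store $P=\lceil L^2v^s\ln v\rceil=d^{o(1)}$ examples, using $d^{1+o(1)}$ bits, and return any instance consistent with them. There are at most $v^{Lv^s}$ instances. The probability that one with error above $2/L$ is consistent is at most $v^{Lv^s}e^{-2P/L}=o(1)$. This proves Theorem 2(3). ∎
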